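# A Short Convergence Proof for Splitting Proximal Algorithms over Metric Spaces with Curvature Bounded Above

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Termkaew, Kumam and Chaipunya for the splitting proximal algorithm with curvature-adapted kernels on complete locally compact admissible CAT(κ) spaces. One comparison triangle handles all κ at once. We assume that the sum of the convex lsc components has a minimizer, that the step sizes are square-summable but not summable, and that the components satisfy the Lipschitz condition along the iterates on which the earlier proofs rely. This condition holds for Lipschitz components with a common domain. An example shows that Lipschitz continuity on the domain of the sum alone, as in the printed statement, is not enough. Under the same condition along the iterates, the argument also gives their convergence theorem for uniformly convex sums, with a rate for the squared distance.

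**MSC:** 90C25; 90C48; 53C23

**Keywords:** CAT(κ) Space, Convex Optimization, Splitting Proximal Algorithms

## 1. Introduction

Proximal methods go back to Moreau [1] and Rockafellar [2], and the proximal operator was carried over to CAT(0) spaces by Jost [3] and Mayer [4]. To minimize a sum $f=\sum_{i=1}^N f_i$, the splitting algorithm applies the operators of the components in cyclic order. Its convergence under Lipschitz conditions was proved by Bertsekas [5] in Euclidean space and by Bačák [6] in locally compact Hadamard spaces. Ohta and Pálfia [7] treated other curvature bounds, and Pischke [8] recently obtained weak convergence in Hadamard spaces without local compactness. All these works regularize with the kernel $\phi_0(t)=t^2/2$.

Kimura and Kohsaka [9], for $\kappa=1$, and Kajimura and Kimura [10], for $\kappa=-1$, studied the curvature-adapted kernels
$$\phi_1(t)=\tan t\,\sin t,\qquad \phi_{-1}(t)=\tanh t\,\sinh t .$$
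They showed that $\lambda g+\phi_\kappa(d(x,\cdot))$ has a unique minimizer $R^\kappa_{\lambda g}(x)$ when $g$ is proper, convex and lsc on a complete admissible CAT(κ) space. Espínola and Nicolae [11] analyzed the resulting splitting algorithm for $\kappa>0$ and announced an analogue for $\kappa<0$. Termkaew, Kumam and Chaipunya [12, Theorem 3.1] then stated the convergence theorem for every $\kappa$.

The proof of that theorem has three branches. It quotes Bačák for $\kappa=0$, quotes [11] for $\kappa>0$, and uses hyperbolic trigonometry for $\kappa<0$. The curved branches measure progress by $\cos d$ and $\cosh d$. This produces variable factors in front of a bracket of unknown sign, and replacing those factors by constants leaves a gap (Remark 2.2).

In this paper we measure progress by $d^2$ in every curvature. The kernel then enters only through its derivative: a step of length $r$ satisfies $\phi'(r)=O(\lambda)$, so replacing $\phi'(r)$ by $\phi''(0)r$ costs a summable error $O(\lambda^2)$. The whole proof consists of one lemma and one summation. It has no case distinction on $\kappa$, uses no law of cosines, and quotes no convergence theorem.

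The pairing of first variation with convexity of $d^2$ is due to Ohta and Pálfia [7, Lemma 4.6(I)], who used it for $\phi_0$. The summation over a cycle follows [5, 6]. For $\phi_0$ our proof is essentially theirs. What we add is the treatment of the kernel, which makes both curved branches unnecessary.

Two points in [12] require correction. First, the components are assumed there to be Lipschitz only on $\operatorname{dom}f$, but the proof applies this to iterates that may lie outside $\operatorname{dom}f$. Read literally, the theorem is false (Example 5.1). We assume just the two inequalities that its proof uses, which are also the hypotheses of [6, Theorem 3.4] and [11, Theorem 3.7]. Second, the rate bounds (ii) and (iii) of the companion result [12, Theorem 3.3] fail as printed (Example 5.2). We replace them by one bound valid for all $\kappa$.

## 2. Preliminaries

Let $M_\kappa^2$ be the model surface of curvature $\kappa$, with distance $d_\kappa$ and diameter $D_\kappa$. Thus $D_\kappa=\pi/\sqrt\kappa$ for $\kappa>0$, and $D_\kappa=\infty$ otherwise. Throughout, $X$ is a geodesic CAT(κ) space that is *admissible*, meaning that all its distances are less than $D_\kappa/2$. Every triangle in $X$ therefore has a comparison triangle in $M_\kappa^2$. We write $(1-t)x\oplus ty$ for the points of the geodesic from $x$ to $y$.

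We use three textbook facts; see [13].

* **(G1)** Let $p,q\in M^2_\kappa$ with $0<d_\kappa(p,q)<D_\kappa$. If a geodesic leaves $q$ with speed $s$ at angle $\theta$ to $[q,p]$, then its distance from $p$ has initial derivative $-s\cos\theta$.
* **(G2)** The open ball of radius $D_\kappa/2$ about $p\in M_\kappa^2$ is convex, and $d_\kappa(p,\cdot)^2$ is convex on it.
* **(G3)** Closed balls in a complete locally compact geodesic space are compact.

By a *kernel* we mean a smooth function $\phi$ on $[0,D_\kappa/2)$ with
$$\phi(0)=\phi'(0)=0,\qquad \phi'(t)\ge t .$$
We associate with it the constants
$$c:=\phi''(0)\ge1,\qquad M:=\sup_{t>0}\frac{|\phi'(t)-ct|}{\phi'(t)^2}.$$
The supremum is finite. Near $0$ the numerator is $O(t^2)$ and the denominator is at least $t^2$, while for $t\ge t_0>0$ the quotient is at most $(1+c)/t_0$.

The function $\phi_0$ is a kernel with $c=1$ and $M=0$. The functions $\phi_{\pm1}$ are kernels with $c=2$, since
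$$\phi_1'(t)=\sin t+\frac{\tan t}{\cos t}\ge t,\qquad \phi_{-1}'(t)=\sinh t+\frac{\tanh t}{\cosh t}\ge t .$$
Other values of $\kappa$ are treated in [12] by rescaling the metric. This gives the kernels $\phi_{\pm1}(\sqrt{|\kappa|}\,t)/|\kappa|$, up to a constant factor that can be absorbed into the step sizes.

Fix a kernel $\phi$. For $K>0$, a function $f$ is *$K\phi$-uniformly convex* if, for all $x,y\in X$ and $t\in(0,1)$,
$$f((1-t)x\oplus ty)\le(1-t)f(x)+tf(y)-t(1-t)K\phi(d(x,y)).\tag{2.1}$$

**Lemma 2.1.** *Let $g:X\to(-\infty,+\infty]$ be proper and convex, let $\lambda,L>0$ and $x\in X$, and let $y$ minimize $\lambda g+\phi(d(x,\cdot))$. Suppose that $g(x)\le g(y)+L\,d(x,y)$. Then $d(x,y)\le L\lambda$, and for every $z\in\operatorname{dom}g$,*
$$\lambda\big(g(y)-g(z)\big)\le\frac c2\big(d(x,z)^2-d(y,z)^2\big)+ML^2\lambda^2\,d(y,z).$$

*Proof.* Put $r=d(x,y)$, $s=d(y,z)$ and $y_t=(1-t)y\oplus tz$. Take a comparison triangle $\Delta(\bar x,\bar y,\bar z)$ and let $\theta$ be its angle at $\bar y$. If $rs=0$, any $\theta$ will do.

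Convexity of $g$, minimality of $y$ and the CAT(κ) inequality give, in this order,
$$\lambda t\big(g(y)-g(z)\big)\le\lambda\big(g(y)-g(y_t)\big)\le\phi(d(x,y_t))-\phi(r)\le\phi(d_\kappa(\bar x,\bar y_t))-\phi(r).$$
Divide by $t$ and let $t\downarrow0$. By (G1), or by $\phi'(0)=0$ if $r=0$,
$$\lambda\big(g(y)-g(z)\big)\le-\phi'(r)\,s\cos\theta.\tag{2.2}$$
For $z=x$ we have $s=r$ and $\theta=0$, so $r\phi'(r)\le\lambda(g(x)-g(y))\le L\lambda r$. Hence
$$r\le\phi'(r)\le L\lambda.\tag{2.3}$$

For general $z$, the function $d_\kappa(\bar z,\cdot)^2$ is convex along $[\bar y,\bar x]$ by (G2), so it lies above its tangent at $\bar y$. By (G1), this says
$$-2rs\cos\theta\le d(x,z)^2-s^2 .$$
Therefore
$$-\phi'(r)\,s\cos\theta\le-c\,rs\cos\theta+|\phi'(r)-cr|\,s\le\frac c2\big(d(x,z)^2-s^2\big)+M\phi'(r)^2s .$$
Combine this with (2.2) and (2.3). ∎

**Remark 2.2.** Lemma 2.1 takes the place of [12, Lemma 2.8] and [11, Lemma 3.1]. Those lemmas can fail when $g(z)>g(y)$, a case that occurs because a minimizer of the sum need not minimize a component. Indeed, take $g(t)=t$ on an interval, with $y$ in its interior and $z=y+s$, $s>0$. The first lemma then reads $\sinh s\le s$, and the second (in its arXiv version) reads $2\sin s\le s$. Both are false for small $s$.

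## 3. Main Results

Let $f_1,\dots,f_N:X\to(-\infty,+\infty]$ be proper, convex and lsc, and put $f=\sum_{i=1}^Nf_i$. Given $x^0\in X$ and step sizes $\lambda_k>0$, consider a sequence with
$$x^{kN+i}\in\operatorname*{arg\,min}_{y\in X}\big[\lambda_kf_i(y)+\phi(d(x^{kN+i-1},y))\big]\qquad(k\ge0,\ 1\le i\le N).\tag{3.1}$$
For $\phi=\phi_\kappa$ this is the algorithm $x^{kN+i}=R^\kappa_{\lambda_kf_i}(x^{kN+i-1})$ of [12]. The Lipschitz condition along the iterates is the following.

**(L)** There are $L>0$ and $k_0\ge0$ such that, for $k\ge k_0$, $1\le i\le N$ and $j\in\{0,i-1\}$,
$$f_i(x^{kN+j})\le f_i(x^{kN+i})+L\,d(x^{kN+j},x^{kN+i}).$$

If every $f_i$ is $L$-Lipschitz on $\operatorname{dom}f$, then (L) holds provided that the iterates eventually lie in $\operatorname{dom}f$. This is automatic when the $f_i$ have a common domain ($k_0=1$), and in particular when they are real-valued ($k_0=0$). Note also that (L) implies $x^{kN}\in\operatorname{dom}f$ for $k\ge k_0$.

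**Theorem 3.1** (Locally Compact Case). *Let $X$ be a complete locally compact admissible CAT(κ) space, $\kappa\in\mathbb R$, and let $(x^n)$ satisfy (3.1) and (L). Suppose that $f$ has a minimizer, $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. Then $(x^n)$ converges to a minimizer of $f$.*

*Proof.* Let $z$ be any minimizer, and put $\rho_k=d(x^{kN},z)$ and $\delta_k=f(x^{kN})-\min f\ge0$. Fix $k\ge k_0$ and write $p_i=x^{kN+i}$. By Lemma 2.1, each step of this cycle has length at most $L\lambda_k$, so
$$d(p_0,p_i)\le iL\lambda_k.\tag{3.2}$$
Thus $f_i(p_0)\le f_i(p_i)+iL^2\lambda_k$ by (L), and $d(p_i,z)\le\rho_k+NL\lambda_k$. Lemma 2.1 now gives
$$\lambda_k\big(f_i(p_0)-f_i(z)\big)\le\frac c2\big(d(p_{i-1},z)^2-d(p_i,z)^2\big)+L^2\lambda_k^2\big(i+M(\rho_k+NL\lambda_k)\big).$$
Summing over $i$, we obtain
$$\rho_{k+1}^2+\frac2c\lambda_k\delta_k\le\rho_k^2+\frac{NL^2}{c}\big(N+1+2M(\rho_k+NL\lambda_k)\big)\lambda_k^2.\tag{3.3}$$

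Put $u_k=1+\rho_k^2$. Since $(\lambda_k)$ is bounded, the last term of (3.3) is at most $C\lambda_k^2u_k$ for some constant $C>0$. The products $P_k=\prod_{j\ge k}(1+C\lambda_j^2)$ are finite and decrease to $1$, and (3.3) yields
$$P_{k+1}u_{k+1}+\frac2c\lambda_k\delta_k\le P_ku_k .$$
Hence $(P_ku_k)$ is eventually nonincreasing, so $d(x^{kN},z)$ converges for every minimizer $z$. Telescoping also gives $\sum_{k\ge k_0}\lambda_k\delta_k<\infty$, whence $\liminf\delta_k=0$.

By (G3), some subsequence of $(x^{kN})$ along which $\delta_k\to0$ converges to a point $\hat z$. By lower semicontinuity, $\hat z$ is a minimizer. So $d(x^{kN},\hat z)$ converges, and its limit must be $0$. Finally, (3.2) gives $x^n\to\hat z$. ∎

The derivation of (3.2) and (3.3) used neither compactness nor summability, so it also serves for the second theorem of [12].

**Theorem 3.2** (Uniformly Convex Case). *Let $X$ be a complete admissible CAT(κ) space, and let $(x^n)$ satisfy (3.1) and (L). Suppose that each $f_i$ is $L$-Lipschitz on $\operatorname{dom}f$ and that $f$ is $K\phi$-uniformly convex. Let $0<\lambda_k<1/K$, $\lambda_k\to0$ and $\sum\lambda_k=\infty$. Then $(x^n)$ converges to the unique minimizer $z$ of $f$. Moreover, for $k\ge k_0$,*
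$$d(x^{(k+1)N},z)^2\le\Big(1-\frac{K\lambda_k}{c}\Big)d(x^{kN},z)^2+B\lambda_k^2,\qquad B=\frac{NL^2}{c}\Big(N+1+\frac{10MNL}{K}\Big).\tag{3.4}$$

*Proof.* We have $\phi(t)\ge t^2/2$. For $x,y\in\operatorname{dom}f$ with midpoint $m$, (2.1) and the Lipschitz bound give
$$\frac K8d(x,y)^2\le\frac{f(x)+f(y)}2-f(m)\le\frac{NL}2d(x,y).$$
Thus $\operatorname{dom}f$ has diameter at most $4NL/K$, and $f$ is bounded on it. By the first inequality, minimizing sequences are Cauchy, so $f$ has a unique minimizer $z$.

Apply (2.1) to the pair $z,x^{kN}$, bound its left side below by $f(z)$, divide by $t$ and let $t\downarrow0$. This gives $\delta_k\ge K\rho_k^2/2$. Since also $\rho_k+NL\lambda_k\le5NL/K$, inequality (3.3) implies (3.4).

Given $\varepsilon>0$, we have $B\lambda_k\le\varepsilon K/c$ for large $k$, and then
$$\rho_{k+1}^2-\varepsilon\le(1-K\lambda_k/c)(\rho_k^2-\varepsilon).$$
These factors lie in $(0,1)$ and their product tends to $0$, so $\limsup\rho_k^2\le\varepsilon$. Hence $\rho_k\to0$, and (3.2) gives $x^n\to z$. ∎

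For $\phi_0$ we get $B=N(N+1)L^2$, half the constant in [12, Theorem 3.3(i)]. For $\phi_{\pm1}$ the contraction factor is $1-K\lambda_k/2$.

## 4. Applications

The approximation of Karcher means in [12, Corollary 4.3] follows at once.

**Corollary 4.1.** *Let $X$ be a compact admissible CAT(κ) space, and let $f_i=w_id(\cdot,z_i)^2$ with $z_i\in X$ and $w_i>0$. If $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$, then every sequence (3.1) converges to a minimizer of $\sum_iw_id(\cdot,z_i)^2$.*

*Proof.* Each $f_i$ is convex by (G2) and the CAT(κ) inequality, and it is Lipschitz because $X$ is bounded. A minimizer exists by compactness. Apply Theorem 3.1. ∎

## 5. Examples

These examples justify the two corrections announced in the introduction. They play no part in the proofs above.

**Example 5.1** (Condition (L) cannot be omitted). Let $X$ be the Euclidean space of symmetric $2\times2$ matrices, with $\kappa=0$ and $\phi=\phi_0$. Let $f_1(A)=-2A_{12}$ if $A$ is positive semidefinite, and $f_1(A)=+\infty$ otherwise. Let $f_2$ be the indicator function of $\{A_{11}=0\}$. Each $f_i$ is Lipschitz on its own domain, hence on
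$$\operatorname{dom}f=\{\operatorname{diag}(0,y):y\ge0\},$$
and $f$ vanishes on this set. Take $x^0=\operatorname{diag}(0,1)$ and $\lambda_k=(k+1)^{-2/3}$. All the printed hypotheses of [12, Theorem 3.1] hold.

One cycle adds $\lambda_k$ to the off-diagonal entries, takes the positive part of the matrix, and sets the upper left entry to zero. Write
$$x^{2k}=\begin{pmatrix}0&b_k\\b_k&y_k\end{pmatrix},\qquad s_k=b_k+\lambda_k,\qquad \Delta_k=\sqrt{y_k^2+4s_k^2}.$$
The shifted matrix $S$ has eigenvalues $\mu_\pm=(y_k\pm\Delta_k)/2$ and positive part $\mu_+(S-\mu_-I)/\Delta_k$. Hence
$$y_{k+1}=y_k+\frac{(\Delta_k-y_k)^2}{4\Delta_k},\qquad b_{k+1}=b_k+\lambda_k-\frac{s_k(\Delta_k-y_k)}{2\Delta_k}.$$

Suppose that $(x^n)$ converges to a minimizer. Then $s_k\to0$ and $y_k$ increases to a finite limit, so $\Delta_k-y_k$ is comparable to $s_k^2$. The first recursion gives $\sum s_k^4<\infty$. The second, together with Hölder's inequality, gives
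$$n^{1/3}\le\sum_{k<n}\lambda_k=b_n+O\Big(\sum_{k<n}|s_k|^3\Big)=O(n^{1/4}),$$
a contradiction.

Nor can (L) be omitted from Theorem 3.2. Hundal [14] constructed two closed convex sets in $\ell^2$ with intersection $\{0\}$ and a sequence of alternating projections onto them that does not converge in norm. Their indicator functions satisfy all the other hypotheses.

**Example 5.2** (The printed rates for $\kappa\ne0$). When $x^0=z$, parts (ii) and (iii) of [12, Theorem 3.3] assert, for $\kappa=1$ and $\kappa=-1$ respectively,
$$1-\cos d(x^N,z)\le\frac{N(N+1)L^2\lambda_0^2}{2(1+\cos^{-2}4L)},\qquad \cosh d(x^N,z)-1\le\frac{N(N+1)L^2\lambda_0^2}{2}.$$

For the first, take $X=[-\frac12,\frac12]$, $f_1(t)=t+t^2$, $f_2(t)=-t$, $K=\frac12$ and $x^0=z=0$. For small $\lambda_0$, the two steps have opposite directions, and their lengths satisfy $\phi_1'(r_1)=\lambda_0(1-2r_1)<\lambda_0=\phi_1'(r_2)$. So the iterate $x^N$ differs from $z$. Every $L\ge2$ is a Lipschitz constant, yet the asserted bound tends to $0$ as $L\to7\pi/8$.

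For the second, take $X=[-m,m]$, $N=5$, $f_1(t)=t^2-4mt$ and $f_2(t)=\dots=f_5(t)=mt$. Let $L=6m$, $\lambda_0=1$ and $x^0=z=0$, and choose $K<1$ so small that $K\phi_{-1}(t)\le t^2$ on $[0,2m]$. As $m\to\infty$, every step has length $\log m+O(1)$. One step goes right and four go left, so $\cosh d(x^N,z)$ has order $m^3$. The asserted bound is $540m^2$.

## References

[1] J.-J. Moreau, "Propriétés des applications 'prox'," *C. R. Acad. Sci. Paris*, vol. 256, pp. 1069–1071, 1963.

[2] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, pp. 877–898, 1976.

[3] J. Jost, "Convex functionals and generalized harmonic maps into spaces of nonpositive curvature," *Comment. Math. Helv.*, vol. 70, pp. 659–673, 1995.

[4] U. F. Mayer, "Gradient flows on nonpositively curved metric spaces and harmonic maps," *Comm. Anal. Geom.*, vol. 6, pp. 199–253, 1998.

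[5] D. P. Bertsekas, "Incremental proximal methods for large scale convex optimization," *Math. Program.*, vol. 129, pp. 163–195, 2011.

[6] M. Bačák, "Computing medians and means in Hadamard spaces," *SIAM J. Optim.*, vol. 24, pp. 1542–1566, 2014.

[7] S. Ohta and M. Pálfia, "Discrete-time gradient flows and law of large numbers in Alexandrov spaces," *Calc. Var. Partial Differential Equations*, vol. 54, pp. 1591–1610, 2015.

[8] N. Pischke, "Weak convergence of the stochastic proximal point method in metric spaces," arXiv:2605.20805, 2026.

[9] Y. Kimura and F. Kohsaka, "Spherical nonspreadingness of resolvents of convex functions in geodesic spaces," *J. Fixed Point Theory Appl.*, vol. 18, pp. 93–115, 2016.

[10] T. Kajimura and Y. Kimura, "Resolvents of convex functions in complete geodesic metric spaces with negative curvature," *J. Fixed Point Theory Appl.*, vol. 21, Paper No. 32, 2019.

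[11] R. Espínola and A. Nicolae, "Proximal minimization in CAT(κ) spaces," *J. Nonlinear Convex Anal.*, vol. 17, pp. 2329–2338, 2016; arXiv:1607.03660.

[12] S. Termkaew, P. Kumam and P. Chaipunya, "Splitting proximal algorithms for convex optimizations over metric spaces with curvature bounded above," *Thai J. Math.*, vol. 19, no. 2, pp. 693–711, 2021.

[13] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*. Springer, Berlin, 1999.

[14] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Anal.*, vol. 57, pp. 35–61, 2004.
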